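\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}

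\begin{document}
\title{\bf How Many Times Must the Regularization Parameter Increase? The Sparsity--Accuracy Tradeoff of the Geometric Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric proximal gradient method of Xiao and Bai seeks sparse least squares solutions in the probability simplex. It uses an $\ell_1$ penalty on the unit sphere and lowers the regularization parameter during the run. We ask what accuracy the iteration can guarantee with $s$ nonzero entries, and show that the answer is governed by the number $K$ of times the parameter is \emph{increased}. For normalized data of size $m\times n$ and $2s\le d:=\min\{m,n\}$, the worst-case error of the best schedule has the exact order
\[
\min\Big\{1,\ \frac1s\Big(\frac ds\Big)^{1/(3^K-1)}\Big\}
\]
for each fixed $K\ge1$. For $K=0$, which includes the original method, it has order one. The lower bounds hold from the standard starting point and all nearby points, even for schedules chosen with full knowledge of the data. Consequently, for $s\ge\log d$ and $d/s\to\infty$, the least number of increases that gives the optimal error $O(1/s)$ is $(1+o(1))\log_3\log(d/s)$.
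\end{abstract}

\section{Introduction}\label{sec1}
We are concerned with sparse approximate solutions of
\begin{equation}\label{ls}
\min_{\bx\in\R^n}\ \tfrac12\|A\bx-\bb\|^2\quad\text{subject to}\quad \one^T\bx=1,\quad \bx\ge\zero,
\end{equation}
where $0\ne A\in\R^{m\times n}$ and $\bb\in\R^m$. Hyperspectral unmixing and the construction of probabilistic Boolean networks lead to this problem. Xiao and Bai \cite{XB} substituted $\bx=\by\odot\by$ and introduced the model
\begin{equation}\label{model}
\min_{\|\by\|=1}\ F(\la,\by):=f(\by)+\la\|\by\|_1,\qquad f(\by):=\tfrac12\|A(\by\odot\by)-\bb\|^2 .
\end{equation}
Their geometric proximal gradient (GPG) method solves each proximal subproblem in closed form and reduces $\la$ when progress is small. They proved that its accumulation points are critical. In experiments started from $\one/\sqrt n$, they found that varying $\la$ balances sparsity against the residual well. This suggests a question: \emph{which balance can the iteration guarantee, and how must $\la$ vary to obtain it?}

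Several lines of work bear on this question. Let $R$ be the largest norm of a column of $A$. By Maurey's lemma \cite{P81}, some feasible vector with at most $s$ nonzero entries is within $O(R^2/s)$ of the optimal value of \eqref{ls}. This order is best possible, and the Frank--Wolfe method attains it \cite{C10,CP19}. In the variable $\bx$, the penalty in \eqref{model} is $\la\sum_j\sqrt{x_j}$. Building on \cite{CXY10}, Chen et al.\ \cite[Theorem 3.1]{CL13} showed that second-order stationary points of such a model have $O(1+(R^2/\la)^{2/3})$ nonzero entries. This does not bound the residual: for $\la>0$, every vertex of the simplex is a local minimizer. Li et al.\ \cite{LMY21} studied the passage from the simplex to the sphere for smooth objectives, and Bai et al.\ \cite{BH24} proved that reweighted methods for nonconvex penalties avoid strict saddles. Continuation methods normally lower the parameter \cite{HYZ08}, and they are known to work well under restricted eigenvalue conditions \cite{WLZ14,XZ13}. In contrast, Wang et al.\ \cite{WQ20} found a growing penalty useful for pruning neural networks. We know of no earlier result that determines the attainable error in terms of the number of increases of the parameter.

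We prove such a result for the GPG iteration, with no restricted eigenvalue or incoherence condition. Put $d=\min\{m,n\}$ and $N=s+1$, assume $2\le 2s\le d$, and define
\begin{equation}\label{EK}
\ce_0:=1,\qquad \ce_K:=\min\Big\{1,\ \frac1N\Big(\frac dN\Big)^{1/(3^K-1)}\Big\}\quad(K\ge1).
\end{equation}
Let $P_K$ be the worst-case error at sparsity $s$, in units of $R^2$, of the best schedule with at most $K$ increases (Definition \ref{def:P}). Our main result, Theorem \ref{thm:main}, states that
\[
10^{-10}(K+3)^{-7}\,\ce_K\ \le\ P_K\ \le\ 26\,\ce_K .
\]
Thus zero, one, two and three increases give errors of order
\[
1,\qquad d^{1/2}s^{-3/2},\qquad d^{1/8}s^{-9/8},\qquad d^{1/26}s^{-27/26},
\]
each truncated at $1$. The schedules may contain any number of decreases and iterations.

The main work lies in the lower bound. We build one instance whose coordinates organize themselves into a hierarchy of scales, and we show that a nonincreasing stretch of the schedule can thin out at most one scale without a permanent loss of accuracy. The upper bound combines the trace argument of \cite{CL13} and the saddle avoidance theorem of \cite{LP17} with a doubly exponential grid of parameters. Grids of this kind, and the resulting $\log\log$ behavior, are familiar from batched bandit problems \cite{GH19,PR16}.

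We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_0$ for the number of nonzero entries, $\odot$ for the entrywise product, and $\one$ for a vector of ones. Maxima and inequalities between vectors are entrywise. The set of nonnegative unit vectors of $\R^n$ is $\cs_+$, and ``almost every'' refers to surface measure. The optimal value of \eqref{ls} is $f_{\min}$.

Section \ref{sec2} describes the iteration and our schedule. Section \ref{sec3} proves the two bounds, and Section \ref{sec4} derives consequences and a matrix version. Section \ref{sec5} closes with open questions. The two general convergence theorems that we use are stated in the appendix.

\section{A geometric proximal gradient method with $K$ increases}\label{sec2}
This section recalls the GPG step and defines its worst-case error. It then presents a schedule with at most $K$ increases.

\subsection{The iteration and its worst-case error}
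With $\bg(\by):=A^T(A(\by\odot\by)-\bb)$, we have
\begin{equation}\label{der}
\nabla f(\by)=2\bg(\by)\odot\by,\qquad
\bv^T\nabla^2f(\by)\bv=4\|A(\by\odot\bv)\|^2+2\sum_jg_j(\by)v_j^2 .
\end{equation}
If $\|\by\|\le1$, then $\|A(\by\odot\bv)\|\le R\|\bv\|$ and $\|\bg(\by)\|_\infty\le R^2+\|A^T\bb\|_\infty$. Hence $2\|\bg\|_\infty$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are bounded on the unit ball by
\[
L:=6R^2+2\|A^T\bb\|_\infty .
\]
The GPG step with stepsize $\alpha>0$ and parameter $\la\ge0$ maps $\by$ to
\begin{equation}\label{step}
\by^+\in\argmin_{\|\bv\|=1}\Big\{\langle\nabla f(\by),\bv-\by\rangle+\frac1{2\alpha}\|\bv-\by\|^2+\la\|\bv\|_1\Big\}.
\end{equation}
Let $\by\in\cs_+$ and $2\alpha\|\bg(\by)\|_\infty<1$. The solution given in \cite[Theorem 3.2]{XB} then reads
\begin{equation}\label{explicit}
\bz=\by\odot(\one-2\alpha\bg(\by)),\qquad \bu=\max(\bz-\alpha\la\one,\zero),\qquad \by^+=\bu/\|\bu\|,
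\end{equation}
unless $\bu=\zero$, in which case $\by^+$ is the coordinate vector of a largest entry of $\bz$. In both cases $\by^+\in\cs_+$ and \emph{the support does not grow}. Comparing $\by^+$ with $\bv=\by$ in \eqref{step} gives the usual descent inequality
\begin{equation}\label{descent}
F(\la,\by^+)\le F(\la,\by)-\tfrac12(\alpha^{-1}-L)\|\by^+-\by\|^2 .
\end{equation}

A \emph{schedule} is a sequence $\la_0,\la_1,\ldots\ge0$, where $\la_k$ is used to pass from $\by^k$ to $\by^{k+1}$. An \emph{increase} is an index $k\ge1$ with $\la_k>\la_{k-1}$. The value $\la_0$ and the sizes of the changes are unrestricted.

\begin{definition}\label{def:P}
Let $P_K=P_K(m,n,s)$ be the infimum of the numbers $C$ with the following property. For every $A\ne0$, every $\bb$ with $\|\bb\|\le R$, and almost every $\by^0\in\cs_+$, there is a schedule with at most $K$ increases for which the iteration with $\alpha=1/(100R^2)$ produces an iterate satisfying
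\[
\|\by^k\|_0\le s,\qquad f(\by^k)-f_{\min}\le CR^2 .
\]
\end{definition}
The schedule may depend on $A$, $\bb$ and $\by^0$. The stepsize is fixed here only for definiteness; both bounds will be proved for ranges of stepsizes.

\subsection{The schedule}
From now on we write $W:=N\ce_K$. We also use the duality gap
\[
\gap(\by):=\sum_jy_j^2g_j(\by)-\min_jg_j(\by),
\]
which is at least $f(\by)-f_{\min}$ because \eqref{ls} is convex. Suppose that $\ce_K<1$, so that $K\ge1$ and $1\le W=(d/N)^{1/(3^K-1)}<N$. Define
\[
n_j:=2^jW^{3^j-1}N,\qquad j=0,\ldots,K .
\]
These numbers increase from $n_0=s+1$ to $n_K=2^Kd>d+1$, and
\begin{equation}\label{grid}
n_{j+1}^{1/2}\,n_j^{-3/2}=\sqrt2\,2^{-j}\,\ce_K .
\end{equation}

\begin{algorithm}[ht]
\caption{GPG method with at most $K$ increases}\label{alg}
\begin{description}
\item[{\rm Step 0.}] Choose a positive $\by\in\cs_+$, $\varepsilon\in(0,R^2]$, $\la_0\in[0,\varepsilon/\sqrt n]$ and $0<\alpha\le1/(4(L+13R^2))$.
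\item[{\rm Step 1.}] Apply \eqref{explicit} with $\la=\la_0$ until $\gap(\by)<\varepsilon$.
\item[{\rm Step 2.}] Continue with $\la=\la_0$ until $\|\by\|_0\le d+1$.
\item[{\rm Step 3.}] While $\|\by\|_0>s$, find $j$ with $n_j\le\|\by\|_0<n_{j+1}$ and apply \eqref{explicit} once with $\la=9R^2n_j^{-3/2}$.
\end{description}
\end{algorithm}

\begin{remark}
Since the support does not grow, Step 3 uses at most $K$ values of $\la$, in increasing order. The whole schedule therefore has at most $K$ increases.
\end{remark}

\section{Error analysis}\label{sec3}
We begin with the error of Algorithm \ref{alg}. We then construct an instance on which no schedule with $K$ increases does substantially better.

\subsection{Upper bound for Algorithm \ref{alg}}
The first lemma is a version on the sphere of the trace bound in \cite[Theorem 3.1]{CL13}.

\begin{lemma}\label{lem:curv}
Let $\by\in\cs_+$ have support $S$ of size $t\ge2$, and let $\la>0$. If $t>m+1$ or $\la t^{3/2}\ge9R^2$, then some $\bv\perp\by$ supported in $S$ satisfies
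\[
4\|A(\by\odot\bv)\|^2<\la\sum_{j\in S}v_j^2/y_j .
\]
\end{lemma}
\begin{proof}
If $t>m+1$, choose a nonzero $\bv\in\R^S$ with $\bv\perp\by$ and $A(\by\odot\bv)=\zero$. In the other case, sum both sides over an orthonormal basis of $\by^\perp\cap\R^S$. The left sum is at most $4\|A\diag(\by)\|_F^2\le4R^2$. Since $\sum_Sy_j\le\sqrt t$, the Cauchy--Schwarz inequality gives $\sum_S1/y_j\ge t^{3/2}$. Thus the right sum is
\[
\la\sum_{j\in S}\frac{1-y_j^2}{y_j}\ge\la(t^{3/2}-t^{1/2})\ge\tfrac12\la t^{3/2}>4R^2 .\qedhere
\]
\end{proof}

This restricts the supports on which the iteration can settle.

\begin{lemma}\label{lem:ae}
Fix $\alpha>0$ and a countable set $\Lambda\subset[0,\infty)$. For almost every $\by^0\in\cs_+$, the following holds for all schedules with values in $\Lambda$. If
\begin{equation}\label{small}
\alpha\big(L+\la_k\|\by^k\|_0^{1/2}\big)\le\tfrac14\quad\text{for all }k,
\end{equation}
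and $\la_k=\la>0$ for all large $k$, then $t:=\lim_k\|\by^k\|_0$ satisfies $t\le m+1$. Moreover, $t=1$ or $\la t^{3/2}<9R^2$.
\end{lemma}
\begin{proof}
Consider a pair $(S,\la)$ with $|S|\ge2$ and $\alpha(L+\la|S|^{1/2})\le1/4$. On the whole unit sphere $\cs(S)$ of $\R^S$, define
\[
\psi(\by)=\by-\alpha(\nabla f(\by)+\la\one_S),\qquad \Phi(\by)=\psi(\by)/\|\psi(\by)\| .
\]
We have $\|\psi(\by)-\by\|\le1/4$, so $\langle\psi(\by),\by\rangle\ge3/4$ and $\|\psi(\by)\|\le5/4$. If $\by\in\cs_+$ has support $S$, then $\max(\Phi(\by),\zero)$ is nonzero and $\by^+$ is its normalization.

The map $\Phi$ is a local diffeomorphism. Otherwise $(I-\alpha\nabla^2f(\by))\bv=\xi\psi(\by)$ for a unit vector $\bv\perp\by$ and a scalar $\xi$. Taking norms gives $|\xi|\ge3/5$, while taking the inner product with $\by$ gives $|\xi|\le1/3$.

Suppose that a run violates the conclusion. Its support and parameter are eventually equal to such a pair $(S,\la)$, and from then on $\by^{k+1}=\Phi(\by^k)$. By Corollary \ref{cor:conv}, the iterates converge to some $\by\ge\zero$, and $\psi(\by)=\rho\by$ with $\rho>0$. This means that $y_j(1-2\alpha g_j(\by))-\alpha\la=\rho y_j$ for $j\in S$. Hence $y_j>0$ and $1-2\alpha g_j(\by)=\rho+\alpha\la/y_j$. By \eqref{der}, the differential of $\Phi$ at $\by$ is the symmetric operator on $\by^\perp\cap\R^S$ with quadratic form
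\[
\|\bv\|^2+\frac\alpha\rho\Big(\la\sum_{j\in S}\frac{v_j^2}{y_j}-4\|A(\by\odot\bv)\|^2\Big).
\]
By Lemma \ref{lem:curv}, it has an eigenvalue greater than one. Theorem \ref{thm:saddle} shows that the run enters a null subset of $\cs(S)$ depending only on $(S,\la)$.

It remains to pull this set back to the starting point. Let $S'\subset S$ with $|S'|\ge2$, and let $Z\subset\cs(S')$ be null. By Fubini's theorem, the vectors in $\cs(S)$ whose restriction to $S'$ is a positive multiple of a point of $Z$ form a null set. Its preimage under $\Phi$ is null as well. Therefore the points with support $S$ that one step sends to a point of $Z$ with support $S'$ form a null set. There are only countably many finite sequences of supports and parameters, so the exceptional starting points form a null set.
\end{proof}

Without the penalty, the iteration solves the convex problem. The argument is the standard one for multiplicative updates.

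\begin{lemma}\label{lem:zero}
If $\by^0\in\cs_+$ is positive, $\alpha<1/L$ and $\la_k=0$ for all $k$, then $\gap(\by^k)\to0$.
\end{lemma}
\begin{proof}
The iterates remain positive and converge to some $\by$ by Corollary \ref{cor:conv}. By \eqref{explicit}, $y_j^{k+1}/y_j^k\to(1-2\alpha g_j(\by))/\rho$, where $\rho>0$ is independent of $j$. This limit is at most one because $y_j^k$ is bounded, and it equals one if $y_j>0$. Thus $g_j(\by)$ is minimal at every index in the support of $\by$, and $\gap(\by)=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\ce_K<1$, let $A\ne0$ and $\bb$ be arbitrary, and fix $\varepsilon,\alpha$ as in Step 0. For almost every starting point and all sufficiently small $\la_0\in\{2^{-i}:i\ge1\}$, Algorithm \ref{alg} stops after finitely many iterations at a point with
\[
\|\by\|_0\le s,\qquad f(\by)-f_{\min}\le2\varepsilon+26R^2\ce_K .
\]
If $n\le m+1$, the same is true with $\la_0=0$.
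\end{theorem}
\begin{proof}
By \eqref{grid}, an iteration of Step 3 with index $j$ has
\begin{equation}\label{cost}
\la\|\by\|_1\le\la\|\by\|_0^{1/2}\le9\sqrt2\,2^{-j}R^2\ce_K\le13R^2 .
\end{equation}
Hence \eqref{small} holds throughout the algorithm. For $\la_0=0$, Step 1 ends by Lemma \ref{lem:zero}. Each iterate depends continuously on $\la_0$, so Step 1 also ends for all sufficiently small $\la_0$.

Apply Lemma \ref{lem:ae} with $\Lambda$ consisting of $0$, the numbers $2^{-i}$, and the values in Step 3. If $\la_0>0$, it shows that Step 2 ends. If $n\le m+1$, that step is empty. If Step 3 did not end, its index $j$ would eventually be constant. The final support size would satisfy $t\ge n_j\ge2$ and $\la t^{3/2}\ge9R^2$, which the lemma excludes.

At the end of Step 1, $F(\la_0,\by)\le f_{\min}+2\varepsilon$. By \eqref{descent}, $F$ can rise afterwards only when the parameter changes. A change to the value $\la$ adds at most $\la\|\by\|_1$. By \eqref{cost}, these additions total at most $18\sqrt2R^2\ce_K\le26R^2\ce_K$. Since $f\le F$, the bound follows.
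\end{proof}

\begin{remark}
How small $\la_0$ must be depends on the data and the starting point. Appending zero rows to $A$ and $\bb$ shows that $\la_0=0$ always works if $d$ is replaced by $n$. The exceptional null set may contain $\one/\sqrt n$, as it does for $A=I$ and $\bb=\one/n$. An arbitrarily small random perturbation with a density avoids it almost surely.
\end{remark}

\subsection{A hard instance}\label{sec:inst}
Fix $K\ge0$ and set
\[
\mu=\frac1{K+3},\qquad D=\frac{20}\mu,\qquad \nu=\frac{\mu}{D+1},\qquad \sigma=\frac{\sqrt\mu}{12},\qquad w=\Big\lfloor \frac W2\Big\rfloor,\qquad \delta^2=10^{-6}\mu^3\frac wN .
\]
Until the proof of Theorem \ref{thm:lower}, we assume that
\begin{equation}\label{large}
w\ge10^6\mu^{-3}.
\end{equation}
Since $w\le N/2$, $D+2\le21/\mu$ and $\sigma^4=\mu^2/20736$, we obtain
\begin{equation}\label{const}
\delta^2N\ge1,\qquad \delta^2D^2\le10^{-3},\qquad \frac{2N}w\,\delta^2(D+2)\le\sigma^4,\qquad \frac2{w\sigma}\le\frac\mu4,\qquad N\ge\frac{20}{\mu^2}.
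\end{equation}
Define the integers
\[
t_c=Nw^{3^{K-c}-1}\quad(1\le c\le K),\qquad t_0=d-2-\sum_{c=1}^Kt_c .
\]
They satisfy
\begin{equation}\label{sizes}
t_0\ge\cdots\ge t_K\ge N,\qquad t_c\ge(w/N)^2\,t_{c+1}^3\quad(0\le c<K).
\end{equation}
For $K=0$ this follows from $d\ge2N-2$. For $K\ge1$, the second relation is an equality when $c\ge1$. Also $(w/N)^2t_1^3=Nw^{3^K-1}\le d/4$ and $\sum_{c\ge1}t_c\le2t_1\le d/4$. Hence $t_0\ge d/4$, which settles the case $c=0$.

Divide $d$ of the $n$ indices into \emph{blocks} $I_0,\ldots,I_K$ of sizes $t_0,\ldots,t_K$ and two single indices, the \emph{sentinel} $\circ$ and the \emph{clock} $*$. Write $M_c=\sum_{j\in I_c}x_j$. We define $A$ and $\bb$, with one row for each square, by
\begin{equation}\label{inst}
\begin{split}
\|A\bx-\bb\|^2={}&\sum_{c=0}^K\Big[\delta^2(M_c-\mu)^2+\sum_{j\in I_c}\Big(x_j-\frac{M_c}{t_c}\Big)^2\Big]\\
&+\delta^2(x_*-Dx_\circ-\mu)^2+\delta^2(x_\circ-\nu)^2 .
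\end{split}
\end{equation}
The other $n-d$ columns are zero. The point with $x_j=\mu/t_c$ on $I_c$, $x_\circ=\nu$, $x_*=\mu+D\nu$ and zeros elsewhere is feasible and has zero residual. Thus $f_{\min}=0$ and $\|\bb\|\le R$. The columns and $\bb$ span a space of dimension at most $d\le m$, so after a linear isometry we may take $A\in\R^{m\times n}$. A column in $I_c$ has squared norm $\delta^2+1-1/t_c$. From \eqref{const} we get
\[
1\le R^2\le2,\qquad \|\bb\|^2=\delta^2\big((K+2)\mu^2+\nu^2\big)\le\delta^2\mu .
\]

Call $\by\in\cs_+$ \emph{lost} if $y_\circ=0$ or if $\by$ vanishes on an entire block. Every successor of a lost iterate is lost. Every coordinate vector is lost too, so $\bu\ne\zero$ in \eqref{explicit} whenever $\by^+$ is not lost. Since $\mu\ge\nu\ge\mu^2/21$ and $w\ge W/3$, a lost vector satisfies
\begin{equation}\label{lost}
f(\by)\ge\tfrac12\delta^2\nu^2\ge10^{-10}\mu^7R^2\ce_K .
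\end{equation}

The idea of the construction is as follows, with factors depending on $K$ omitted. A nearly uniform block $I_{c+1}$ can be thinned out only by a parameter of order $t_{c+1}^{-3/2}$ or more. By \eqref{sizes}, such a parameter first erases $I_c$ completely, unless $I_c$ was thinned out earlier and its surviving entries had time to grow. The sentinel protects $I_0$ in the same way. The slow growth of the clock drives the sentinel to a very small value at the beginning of the run.

For a vector $\bv$, let
\[
p_c(\bv)=\min_{j\in I_c}v_j,\qquad q_c(\bv)=\max_{j\in I_c}v_j,\qquad \omega_c(\bv)=q_c(\bv)-p_c(\bv).
\]
When the argument is omitted, it is the current iterate $\by$, and $\bx=\by\odot\by$. Note that $t_cp_c^2\le M_c\le t_cq_c^2$, and in particular $p_c\le t_c^{-1/2}$. All stepsizes below satisfy $0<\alpha R^2\le1/4$, and they may vary between steps. For the step under consideration, put $h=2\alpha\delta^2$ and
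\begin{gather*}
\beta_c=1+h(\mu-M_c),\qquad \beta_*=1+h(\mu+Dx_\circ-x_*),\\
\beta_\circ=1-h\big[D(\mu+Dx_\circ-x_*)+x_\circ-\nu\big].
\end{gather*}
Differentiating \eqref{inst} gives
\begin{equation}\label{z}
z_j=y_j\big(\beta_c-2\alpha(y_j^2-M_c/t_c)\big)\ \ (j\in I_c),\qquad z_*=\beta_*y_*,\qquad z_\circ=\beta_\circ y_\circ .
\end{equation}
Each multiplier $\beta$ differs from $1$ by at most $2hD^2\le10^{-3}$. As $\alpha\le1/4$, it follows that $2\alpha\|\bg\|_\infty<1$, so \eqref{explicit} applies. We also have
\begin{equation}\label{beta}
1-h\le\beta_c\le1+h,\qquad \beta_\circ\le1+h(D+1).
\end{equation}

\begin{lemma}\label{lem:one}
For every $\by\in\cs_+$, the following statements hold.
\begin{itemize}
\item[{\rm i)}] If $q_c\le1/2$, then $p_c(\bz)\ge\beta_cp_c$, $q_c(\bz)\le\beta_cq_c$ and $\omega_c(\bu)\le\omega_c(\bz)\le(\beta_c-4\alpha p_c^2)\omega_c$.
\item[{\rm ii)}] $\|\bu\|\le\|\bz\|\le1+h\mu/3$.
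\end{itemize}
\end{lemma}
\begin{proof}
i) The function $\xi\mapsto\xi(\beta_c-2\alpha(\xi^2-M_c/t_c))$ is increasing on $[0,1/2]$. The first two bounds now follow from $p_c^2\le M_c/t_c\le q_c^2$. The same inequalities give
\[
\omega_c(\bz)=\omega_c\big(\beta_c-2\alpha(p_c^2+p_cq_c+q_c^2-M_c/t_c)\big)\le(\beta_c-4\alpha p_c^2)\omega_c .
\]
Thresholding does not enlarge differences between entries.

ii) Let $\br=A\bx-\bb$. Then $\sum_jx_jg_j=\|\br\|^2+\langle\bb,\br\rangle$ and $|g_j|\le R\|\br\|$. Hence
\[
\|\bz\|^2=\sum_jx_j(1-2\alpha g_j)^2\le1-\alpha\big(3\|\br\|^2+4\langle\bb,\br\rangle\big)\le1+\tfrac43\alpha\|\bb\|^2\le1+\tfrac23h\mu .\qedhere
\]
\end{proof}

\subsection{The initial phase}
At $\one/\sqrt n$ all entries are equal, so the different scales must be created by the iteration itself. We show that this happens for every schedule. To do so, we use inequalities that survive both thresholding and normalization. Call $\bv$ \emph{ordered} if $v_*>v_\circ>0$ and, for $c=0,\ldots,K$,
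\begin{align}
p_c(\bv)&\ge v_\circ^{1/5}v_*^{4/5},\label{T1}\\
p_c(\bv)-v_\circ&\ge2\omega_c(\bv),\label{T2}\\
p_c(\bv)-v_\circ&\ge(v_*-v_\circ)/(4\sqrt{t_c}).\label{T3}
\end{align}
In an ordered vector, every block entry exceeds $v_\circ$.

\begin{lemma}\label{lem:init}
For every $\la\ge0$, the following statements hold.
\begin{itemize}
\item[{\rm i)}] If $\bz$ is ordered and $\by^+$ is not lost, then $\by^+$ is ordered.
\item[{\rm ii)}] If $\by$ is ordered and $x_*\le\mu/2$, then $\bz$ is ordered.
\item[{\rm iii)}] For each $\gamma\in(0,1/4]$, there is a neighborhood $U_\gamma$ of $\one/\sqrt n$ in $\cs_+$, consisting of positive vectors, such that $\bz$ is ordered whenever $\by\in U_\gamma$ and $\gamma\le\alpha R^2\le1/4$. It does not depend on $\la$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Since $\by^+$ is not lost, $\theta:=\alpha\la<z_\circ$. Thresholding therefore subtracts $\theta$ from every entry occurring in \eqref{T1}--\eqref{T3}. This leaves \eqref{T2} and \eqref{T3} unchanged. It preserves \eqref{T1} because H\"older's inequality gives
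\[
(z_\circ-\theta)^{1/5}(z_*-\theta)^{4/5}+\theta\le z_\circ^{1/5}z_*^{4/5}.
\]
All the conditions are invariant under positive scaling.

ii) We have $x_\circ\le M_c/t_c$, so $Dx_\circ\le\mu M_c$ by \eqref{const}. Together with $x_*\le\mu/2$ and $D\mu=20$, this gives $1\le\beta_*\le1+h$ and $\beta_\circ<1-9h$. Therefore
\begin{equation}\label{mult}
\beta_\circ<\min\{\beta_*,\beta_c\},\qquad \beta_\circ\beta_*^4<(1-h)^9(1+h)^4\le(1-h)^5\le\beta_c^5 .
\end{equation}
By \eqref{T2}, $q_c\le\frac32p_c\le\frac12$, so Lemma \ref{lem:one} i) applies. It follows from \eqref{mult} that $z_*>z_\circ>0$ and that $\bz$ satisfies \eqref{T1}. Moreover,
\[
p_c(\bz)-z_\circ\ge\beta_c(p_c-y_\circ)\ge2\beta_c\omega_c\ge2\omega_c(\bz),
\]
which is \eqref{T2}. If $\beta_c\ge\beta_*$, then \eqref{T3} follows by comparing
\begin{align*}
p_c(\bz)-z_\circ&\ge\beta_*(p_c-y_\circ)+(\beta_*-\beta_\circ)y_\circ,\\
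z_*-z_\circ&=\beta_*(y_*-y_\circ)+(\beta_*-\beta_\circ)y_\circ .
\end{align*}
If $\beta_c<\beta_*$, then $x_*<M_c+Dx_\circ\le2M_c\le\frac92t_cp_c^2$. Since the multipliers lie in $[0.999,1.001]$, we get $z_*<3\sqrt{t_c}\,p_c(\bz)$. By \eqref{T1} for $\bz$ and concavity,
\[
1-\frac{z_\circ}{p_c(\bz)}\ge1-\Big(\frac{z_\circ}{z_*}\Big)^{4/5}\ge\frac45\Big(1-\frac{z_\circ}{z_*}\Big).
\]
Consequently
\begin{equation}\label{strict}
p_c(\bz)-z_\circ\ge\frac45\,\frac{p_c(\bz)}{z_*}\,(z_*-z_\circ)>\frac{z_*-z_\circ}{4\sqrt{t_c}} .
\end{equation}

iii) At $\by=\one/\sqrt n$ we have $x_\circ=M_c/t_c$ and $x_*\le\mu/2$, so \eqref{mult} holds. On $I_c$, the vector $\bz$ is constant and equal to $\beta_c/\sqrt n$. Hence $z_*>z_\circ>0$, and \eqref{T1} and \eqref{T2} hold strictly for $\bz$. Also $z_*<3\sqrt{t_c}\,p_c(\bz)$, so \eqref{strict} holds. The claim follows from continuity and the compactness of the interval of stepsizes, since $\bz$ does not involve $\la$.
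\end{proof}

\subsection{Stretches with a nonincreasing parameter}
For $\varphi\ge1$, call the block $I_c$ \emph{$\varphi$-intact} if
\[
p_c\ge\varphi\max\{\omega_c,\ \sigma t_c^{-1/2}\}.
\]
Such a block has no zero entry and satisfies $q_c\le2p_c\le2t_c^{-1/2}\le1/2$. We give the sentinel the number $-1$ by setting $q_{-1}(\bv)=v_\circ$ and $\beta_{-1}=\beta_\circ$, and we put
\[
\eta_i:=\frac{2N}w\,t_{i+1}^{-3/2},\qquad -1\le i<K .
\]

\begin{lemma}\label{lem:run}
Let $-1\le i<c\le K$ and $1+\mu\le\varphi\le2$. Suppose that, at some iterate, $q_i\le\eta_i$ and $I_c$ is $\varphi$-intact. Perform any finite number of steps with nonincreasing parameters. If the resulting iterate is not lost, then $I_c$ is $(\varphi-\mu)$-intact there.
\end{lemma}
\begin{proof}
None of the iterates involved is lost. Put
\[
\varphi'=\varphi-\mu,\qquad \bar\la=4\sigma^3t_{i+1}^{-3/2},\qquad \kappa=\frac{\eta_i\sqrt{t_c}}\sigma\le\frac2{w\sigma}\le\frac\mu4 .
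\]
We use the following observation twice. Let $G$ be positively homogeneous of degree one, and suppose that in one step
\begin{equation}\label{G}
\tfrac56p_c\le G(\by)\le p_c,\qquad G(\by)\ge\varphi'\max\{\omega_c,\sigma t_c^{-1/2}\},\qquad G(\bu)\ge\Big(\beta_c-\frac{h\mu}{72}\Big)G(\by).
\end{equation}
Then $G(\by^+)\ge\varphi'\sigma t_c^{-1/2}$. Indeed, Lemma \ref{lem:one} ii) gives
\[
G(\by^+)\ge\frac{\beta_c-h\mu/72}{1+h\mu/3}\,G(\by).
\]
If $M_c\le\mu/2$, then $\beta_c\ge1+h\mu/2$ and the fraction is at least $1$. Otherwise $G(\by)\ge\frac5{12}q_c\ge\frac5{12}\sqrt{\mu/(2t_c)}\ge3\sigma t_c^{-1/2}$, and the fraction is at least $2/3$. This proves the observation.

Because the parameters are nonincreasing, the steps with $\la\ge\bar\la$ precede those with $\la<\bar\la$.

\emph{Steps with $\la\ge\bar\la$.} We claim that these steps preserve
\begin{equation}\label{inv}
q_i\le\kappa p_c,\qquad G:=p_c-2q_i\ge\varphi'\max\{\omega_c,\sigma t_c^{-1/2}\}.
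\end{equation}
Initially the first inequality holds because $p_c\ge\sigma t_c^{-1/2}$. It implies $G\ge(1-\mu/2)p_c\ge\frac56p_c$. The second inequality follows from $(1-\mu/2)\varphi\ge\varphi'$.

Assume \eqref{inv} and write $\theta=\alpha\la$. We have $q_i\le\kappa t_c^{-1/2}=\eta_i/\sigma$. By \eqref{beta} and \eqref{const},
\[
(\beta_i-\beta_c)q_i\le2\alpha\delta^2(D+2)\eta_i/\sigma\le2\alpha\sigma^3t_{i+1}^{-3/2}\le\theta/2 .
\]
Since $\by^+$ is not lost, $q_i(\bu)=q_i(\bz)-\theta$. Both $q_i$ and $q_c$ are at most $1/2$, so \eqref{z} and Lemma \ref{lem:one} i) yield
\[
q_i(\bu)\le\beta_cq_i-\theta/2,\qquad p_c(\bu)\ge\beta_cp_c-\theta,\qquad \omega_c(\bu)\le\beta_c\omega_c .
\]
As $\kappa\le1/2$, we conclude that
\[
q_i(\bu)\le\kappa p_c(\bu),\qquad G(\bu)\ge\beta_cG(\by)\ge\varphi'\omega_c(\bu).
\]
The inequalities $q_i\le\kappa p_c$ and $G\ge\varphi'\omega_c$ pass from $\bu$ to $\by^+$ by scaling. Since \eqref{G} holds, the observation supplies the remaining part of \eqref{inv}. In particular, $I_c$ is $\varphi'$-intact when these steps end.

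\emph{Steps with $\la<\bar\la$.} Suppose that $I_c$ is $\varphi'$-intact. Then $p_c^2\ge\sigma^2/t_c$ and $\la\le4\sigma^3t_c^{-3/2}\le4\sigma^2p_c/t_c$. With $\beta'=\beta_c-4\alpha\sigma^2/t_c$, Lemma \ref{lem:one} i) gives
\[
p_c(\bu)\ge\beta'p_c,\qquad \omega_c(\bu)\le\beta'\omega_c .
\]
Thus $p_c\ge\varphi'\omega_c$ is preserved. Finally, $4\alpha\sigma^2/t_c=\alpha\mu/(36t_c)\le h\mu/72$ because $\delta^2t_c\ge1$. Hence \eqref{G} holds with $G=p_c$, and $I_c$ remains $\varphi'$-intact.
\end{proof}

\subsection{The lower bound and the exact order}
We now join the initial phase to the $K+1$ nonincreasing stretches of a schedule.

\begin{proposition}\label{prop}
Consider the instance \eqref{inst}. Let $\by^0\in U_\gamma$, let $0<\alpha_kR^2\le1/4$ for all $k$ and $\alpha_0R^2\ge\gamma$, and let the schedule have at most $K$ increases. Then every iterate that is not lost is positive on all of $I_K$.
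\end{proposition}
\begin{proof}
Suppose that $\by^k$ is not lost. Then no earlier iterate is lost. The claim is clear if $k=0$ or if $\by^k$ is ordered. Otherwise, Lemma \ref{lem:init} shows that $\by^1$ is ordered and that there is $1\le k_0<k$ such that $\by^{k_0}$ is ordered and has $x_*>\mu/2$.

At $\by^{k_0}$, inequalities \eqref{T2} and \eqref{T3} give
\[
p_c\ge2\omega_c,\qquad p_c\ge\frac{y_*}{4\sqrt{t_c}}\ge\frac{\sqrt{\mu}}{4\sqrt{2t_c}}\ge2\sigma t_c^{-1/2}.
\]
Thus every block is $2$-intact. By \eqref{T1} and \eqref{const},
\[
q_{-1}=y_\circ\le p_0^5/y_*^4\le4\mu^{-2}t_0^{-5/2}\le t_0^{-3/2}\le\eta_{-1}.
\]

Split $\la_{k_0},\ldots,\la_{k-1}$ into $K+1$ consecutive nonincreasing stretches, possibly empty, numbered $i=-1,\ldots,K-1$. We claim that at the start of stretch $i$ we have $q_i\le\eta_i$, and all blocks $I_c$ with $c>i$ are $(2-(i+1)\mu)$-intact. This has just been shown for $i=-1$. If it holds for $i$, Lemma \ref{lem:run} applies because $2-K\mu\ge1+\mu$. It shows that these blocks are $(2-(i+2)\mu)$-intact at the end of the stretch. If $i+1<K$, then \eqref{sizes} also gives $q_{i+1}\le2t_{i+1}^{-1/2}\le\eta_{i+1}$, which continues the induction. After the last stretch, $I_K$ is $1$-intact.
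\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge0$ and $2\le2s\le d$. There are $A\in\R^{m\times n}$ and $\bb$, with $f_{\min}=0$ and any prescribed $R>0$, having the following property. For each $\gamma\in(0,1/4]$ there is a neighborhood $U$ of $\one/\sqrt n$ in $\cs_+$ such that
\[
\|\by^k\|_0\le s\quad\Longrightarrow\quad f(\by^k)\ge10^{-10}(K+3)^{-7}R^2\ce_K
\]
for every $\by^0\in U$, all stepsizes with $\gamma\le\alpha_kR^2\le1/4$, every schedule with at most $K$ increases, and every $k$.
\end{theorem}
\begin{proof}
Replacing $(A,\bb,\alpha_k,\la_k)$ by $(\xi A,\xi\bb,\alpha_k/\xi^2,\xi^2\la_k)$ leaves the iterates unchanged, so one value of $R$ suffices. If \eqref{large} holds, use \eqref{inst}. Since $t_K>s$, Proposition \ref{prop} shows that an iterate with at most $s$ nonzero entries is lost, and \eqref{lost} applies.

If \eqref{large} fails, then $W<3\cdot10^6\mu^{-3}$. Take the identity matrix of order $2s$ and $\bb=\one/(2s)$, padded with zeros to the required sizes. Here $R=1$ and $f_{\min}=0$. If $\|\by\|_0\le s$, at least $s$ entries of the residual equal $-1/(2s)$. Hence $f(\by)\ge1/(8s)\ge10^{-10}\mu^7W/N$.
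\end{proof}

\begin{theorem}\label{thm:main}
For all $K\ge0$ and $2\le2s\le\min\{m,n\}$,
\[
10^{-10}(K+3)^{-7}\,\ce_K\ \le\ P_K(m,n,s)\ \le\ 26\,\ce_K .
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thm:lower} with $\gamma=1/100$, because $U$ has positive measure and $f_{\min}=0$ implies $\|\bb\|\le R$. For the upper bound, $\|\bb\|\le R$ gives $L\le8R^2$, so $\alpha=1/(100R^2)$ is admissible in Algorithm \ref{alg}. If $\ce_K<1$, use Theorem \ref{thm:upper} with arbitrarily small $\varepsilon/R^2$. If $\ce_K=1$, a single step with $\la_0=2/\alpha$ gives a coordinate vector, at which $f\le2R^2$.
\end{proof}

\section{Extensions}\label{sec4}
We apply these bounds to the original parameter rule and to the rate $R^2/s$. We then pass from probability vectors to stochastic matrices.

\subsection{Nonincreasing parameters}
For $K=0$, the construction rules out much more than sparsity $s\le d/2$.

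\begin{corollary}\label{cor:zero}
For all sufficiently large $n$, there is an $n\times n$ instance with $f_{\min}=0$ and any prescribed $R>0$ for which the following holds. Start from $\one/\sqrt n$, and use any stepsizes in $(0,1/(4R^2)]$ and any nonincreasing schedule. Then every iterate with two or more zero entries has $f(\by^k)\ge10^{-14}R^2$.
\end{corollary}
\begin{proof}
Use a multiple of \eqref{inst} with $K=0$ and $s=\lfloor n/2\rfloor$. Condition \eqref{large} holds for large $n$, and $t_0=n-2$. By Proposition \ref{prop} with $\gamma=\alpha_0R^2$, an iterate that is not lost can vanish only at the clock. Now apply \eqref{lost} with $\mu=1/3$.
\end{proof}

The accepted steps of \cite[Algorithm 1]{XB} have nonincreasing parameters and stepsizes bounded by the input constants. Corollary \ref{cor:zero}, with a suitable $R$, therefore covers that algorithm for every choice of these constants. On the same instance, one increase removes half of the entries with error $O(R^2/n)$ from almost every starting point, by Theorem \ref{thm:upper}.

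\subsection{The number of increases needed for Maurey's rate}
\begin{corollary}
Fix $C\ge52$. If $s\ge\log d$ and $d/s\to\infty$, then the least $K$ with $P_K\le C/s$ is $(1+o(1))\log_3\log(d/s)$.
\end{corollary}
\begin{proof}
If $3^K-1\ge\log_2(d/N)$, then $\ce_K\le2/N$ and $P_K\le52/s$. Conversely, put $\ell=\log(d/N)$, and suppose that $P_K\le C/s$ with $K\le\log_3\ell$. Theorem \ref{thm:main} gives
\[
W\le2\cdot10^{10}C(K+3)^7=O\big((\log\ell)^7\big).
\]
For large $\ell$ this is less than $N$, because $N\ge\ell$. Hence $K\ge1$ and $\log W=\ell/(3^K-1)$. It follows that $3^K\ge\ell/O(\log\log\ell)$, and so $K\ge(1-o(1))\log_3\ell$.
\end{proof}

\subsection{Column stochastic matrices}
In \cite[Section 4.1]{XB}, the method is applied to the minimization of $\frac12\|AX-B\|_F^2$ over column stochastic matrices $X=Y\odot Y\in\R^{n\times r}$. Each step applies \eqref{step} to every column of $Y$, with common values of $\alpha$ and $\la$. Define $P_K^{(r)}$ as in Definition \ref{def:P}, where the columns of $B$ have norm at most $R$, every column of $Y^k$ must have at most $s$ nonzero entries, and the error is measured in units of $rR^2$.

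\begin{corollary}
The bounds of Theorem \ref{thm:main} hold for $P_K^{(r)}$, for every $r\ge1$.
\end{corollary}
\begin{proof}
For the lower bound, take $B=\bb\one^T$ and apply Theorem \ref{thm:lower} to each column. For the upper bound, the case $\ce_K=1$ is unchanged. Otherwise run Algorithm \ref{alg} with the gap and the support size replaced by their maxima over the columns. Step 1 ends as before. Lemma \ref{lem:ae} holds simultaneously for all schedules with values in $\Lambda$. Applied to a column with the largest final support, it shows that Steps 2 and 3 end. Finally, \eqref{cost} holds for each column.
\end{proof}

\section{Concluding remarks}\label{sec5}
For every fixed number $K$ of increases of the regularization parameter, we have determined the order of the worst-case error of the GPG iteration at a prescribed sparsity. Lowering the parameter alone gives no nontrivial guarantee, while a doubly logarithmic number of increases gives the best order possible for any method. These are worst-case statements about orders of growth. The constants have not been optimized, and we make no claim about the test problems of \cite{XB}. Our upper bound proves finite termination but gives no iteration count. We leave open whether the factor $(K+3)^{-7}$ can be removed, and what the analogous hierarchy is for the penalties $\sum_jx_j^p$ with $0<p<1$, $p\ne1/2$.

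\appendix
\section{Two convergence theorems}
We state the two general results used in Section \ref{sec3}. Below, $\partial$ denotes the limiting subdifferential.

\begin{theorem}[{\cite[Theorem 2.9]{ABS13}}, semialgebraic case]\label{thm:kl}
Let $H:\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and semialgebraic. Suppose that there are $c_1,c_2>0$ such that, for all $k$,
\[
H(\by^{k+1})+c_1\|\by^{k+1}-\by^k\|^2\le H(\by^k)
\]
and $\partial H(\by^{k+1})$ contains a vector of norm at most $c_2\|\by^{k+1}-\by^k\|$. If a subsequence satisfies $\by^{k_j}\to\by$ and $H(\by^{k_j})\to H(\by)$, then $\by^k\to\by$.
\end{theorem}

\begin{corollary}[cf.\ {\cite[Theorem 3.9]{XB}}]\label{cor:conv}
The iteration \eqref{step} with constant $\la\ge0$ and constant $\alpha<1/L$ converges.
\end{corollary}
\begin{proof}
Let $H$ equal $F(\la,\cdot)$ on the unit sphere and $+\infty$ elsewhere. The decrease condition is \eqref{descent}. Optimality in \eqref{step} gives
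\[
\nabla f(\by^{k+1})-\nabla f(\by^k)-\alpha^{-1}(\by^{k+1}-\by^k)\in\partial H(\by^{k+1}),
\]
so we may take $c_2=L+\alpha^{-1}$. The sphere is compact and $H$ is continuous on it.
\end{proof}

\begin{theorem}[{\cite[Lemma 1 and Theorem 2]{LP17}}]\label{thm:saddle}
Let $\Phi$ be a $C^1$ map of a smooth manifold without boundary into itself, with an invertible differential at every point. Then preimages of null sets under $\Phi$ are null. Moreover, the points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set.
\end{theorem}

\end{document}
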